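# A Classification of Aggregation Rules for Multiclass Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which combinations of multiclass hypotheses can be learned by boosting when the number of labels is large or infinite. An *aggregation rule* is an arbitrary partial function of finitely many weighted votes. This includes every function of $k$ hypotheses and every rule based on vote shares, with any number of voters.

We classify all such rules by means of two margins. If the smaller margin is positive, one boosting algorithm learns the aggregated class at a cost that is nearly linear in the DS dimension of the base class and does not otherwise involve the number of labels. If only the larger margin is positive, the rule preserves learnability, but every boosting algorithm has cost exponential in the dimension. If both vanish, the rule turns some learnable class into an unlearnable one.

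This answers the closure question of Brukhim, Hanneke, and Moran, 2023. For example, a function of $k$ hypotheses preserves learnability exactly when its fibers are unions of boundedly many subcubes. The classification also shows that their positive result for plurality votes does not hold as stated.

**Keywords:** Multiclass boosting, Closure properties, Compression schemes, List learning

## 1. Introduction

A boosting algorithm learns a complicated target by combining hypotheses from a simple base class $\mathcal H$, which it reaches only through a learner for $\mathcal H$. With two labels, the theory rests on two facts. Large-margin majority votes over $\mathcal H$ can be learned with few calls to the learner (Freund and Schapire, 1997). Moreover, any fixed Boolean function of hypotheses from a learnable class yields a learnable class (Blumer et al., 1989; Alon et al., 2021).

Much less is understood when the label space $\mathcal Y$ is large. Mukherjee and Schapire (2013) identified large-margin plurality votes as the natural targets. Brukhim et al. (2021) proved that algorithms which output such votes pay a price polynomial in $|\mathcal Y|$. Brukhim, Hanneke, and Moran (2023a) proposed an improper algorithm intended to remove this dependence. They also showed that dot products of hypotheses can destroy learnability, and asked which aggregations preserve it.

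It turns out that even plurality votes do not. For a finite $A\subset\mathbb N$ and $j\in\{1,2,3\}$, let $h_{A,j}$ equal $0$ on $A$ and equal the label $(A,j)$ elsewhere. Add the constant function $1$. Every label other than $0$ identifies its hypothesis, so this variant of a class of Daniely et al. (2015) has DS dimension $1$. Now give weight $2/5$ to the constant and $1/5$ to each of $h_{A,1},h_{A,2},h_{A,3}$. The plurality is $0$ on $A$ and $1$ elsewhere, with margin $1/5$. These votes shatter every finite set, so Theorem 1 and Corollary 18 of Brukhim et al. (2023a) do not hold as stated.¹ Both of the problems that motivated that work therefore remain.

**Question.** Which aggregation rules preserve multiclass learnability, and which of them can be boosted efficiently, whatever the number of labels?

We answer both parts with necessary and sufficient conditions. The idea behind them is that a learner for the classification loss can be asked to produce a label, but cannot cheaply be asked to avoid one. A booster can thus enforce *lower* bounds on vote shares, and a rule is tractable when such bounds determine its output.

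¹ The step from Equation (15) to Equation (16) in that paper assumes that $h(x_i)$ belongs to the learned list. Its list learning stage is unaffected.

### 1.1. Main results

We consider $k$ *committees*, each a weighted collection of any number of hypotheses from $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. At a point $x$, each committee reports the share of its weight that goes to each label. A rule $G$ maps these reports to an output in a set $\mathcal Z$, or is undefined. We write $G(\mathcal H)$ for the resulting partial class. No symmetry, monotonicity or continuity is assumed.

The *cost* of a boosting algorithm is the number of examples it draws plus the number it passes to the learner for $\mathcal H$. Definition 4 assigns to each rule a *margin* $\gamma$ and a *convex margin* $\bar\gamma\le\gamma$. Their definitions differ only in the order of an expectation and a positive part.

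**Theorem 1** *Let $G$ be a rule with $k$ committees. Let $\mathcal H$ range over classes of DS dimension at most $d$, accessed through an agnostic PAC learner $\mathcal W$ satisfying Equation (1) below.*

1. *If $\bar\gamma>0$, a boosting algorithm learns $G(\mathcal H)$ to error $\epsilon$ with probability $1-\delta$, using $\tilde O(k^2/\bar\gamma^2)$ calls to $\mathcal W$ and total cost*
$$\tilde O\left(\frac{k^2\,(d+\ln(1/\delta))}{\bar\gamma^4\epsilon}\right).$$
2. *If $\gamma>0=\bar\gamma$, then $G(\mathcal H)$ is learnable from $\tilde O\big(k^3(d+\ln(1/\delta))/(\gamma^5\epsilon)\big)$ examples. For fixed $G$ and $\epsilon=\delta=1/5$, cost $2^{\tilde O(d)}$ suffices, and every boosting algorithm, proper or improper, has worst-case cost $2^{\Omega(d)}$.*
3. *If $\gamma=0$, there is a class $\mathcal H$ of finite DS dimension for which $G(\mathcal H)$ is not learnable.*

We prove the theorem for list learning with every list size. Section 7 evaluates the conditions for several families of rules.

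- A function $G:\mathcal Y^k\to\mathcal Z$ preserves learnability if and only if its fibers are unions of boundedly many subcubes.
- For infinite $\mathcal Y$, a function $G:\mathcal Y^k\to\mathcal Y$ that treats all labels alike preserves learnability only if it is a dictatorship.
- For infinite $\mathcal Y$, a weighted vote that treats all labels alike preserves learnability if and only if the winner's share is bounded away from $1/2$ from above. It can then be boosted efficiently.
- A Boolean function can be boosted efficiently if and only if it is a linear threshold function.

### 1.2. Related work

Closure under aggregation is known for the VC dimension (Blumer et al., 1989; Alon et al., 2021) and the Littlestone dimension (Alon et al., 2020), and has been studied for real-valued classes (Aiyer et al., 2026). For the DS dimension, the only earlier results we know are those of Brukhim et al. (2023a), which concern individual rules. We adopt their model of boosting.

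Another line of work classifies the *guarantees* of a weak learner that can be boosted (Mukherjee and Schapire, 2013; Brukhim et al., 2023b; Bressan et al., 2025, 2026). The accuracy thresholds $1/(\ell+1)$ for lists of size $\ell$ appear there, and Bressan et al. (2026) compare a convex hull of guarantees with random guessing. Here the guarantee is fixed and the rule that defines the target varies. Ours is also a setting with an intermediate case, in which learning is possible and boosting is exponentially expensive.

Our algorithm combines Hedge (Freund and Schapire, 1997) with online gradient descent (Zinkevich, 2003), following the reduction of approachability to regret minimization (Abernethy et al., 2011). Section 3 adapts the sunflower argument of Erdős and Rado (1960). In the lower bounds, hiding a target behind random weak hypotheses goes back to Freund (1995), and labels that reveal their hypothesis go back to Daniely et al. (2015). The new difficulty is to obtain such constructions from an arbitrary rule.

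## 2. Background

We take $\mathcal X,\mathcal Y,\mathcal Z$ to be countable, only to avoid questions of measurability. Fix a linear order on $\mathcal Y$ and a label $y_0$. We write $\Delta(A)$ for the finitely supported distributions on a set $A$. Inequalities between vectors, and the positive part $(\cdot)_+$, are coordinatewise.

The *DS dimension* of $\mathcal H$ is the largest $n$ for which the restriction of $\mathcal H$ to some $n$ points contains a pseudo-cube. This is a finite nonempty set in which every vector has, for every coordinate, a neighbor that differs from it in that coordinate alone. A class is PAC learnable exactly when this dimension is finite (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022).

**Weak learning.** Given $m^w(\alpha,\beta)$ independent examples from any distribution on $\mathcal X\times\mathcal Y$, an agnostic learner $\mathcal W$ for $\mathcal H$ returns a function $\mathcal X\to\mathcal Y$. With probability at least $1-\beta$, its accuracy is at least that of every $h\in\mathcal H$, minus $\alpha$. Any coins of $\mathcal W$ are regarded as part of its input. Every class of DS dimension at most $d$ has such a learner with
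$$m^w(\alpha,\beta)=\tilde O\left(\frac{d+\ln(1/\beta)}{\alpha^2}\right).\tag{1}$$
This is due to Pabbaraju (2026), building on Cohen et al. (2025) and Hanneke et al. (2026).

The *graph dimension* of $\mathcal H$ is the VC dimension of the functions $(x,y)\mapsto\mathbb 1[h(x)=y]$. It is at least the DS dimension. When it is at most $d$, every empirical risk minimizer (ERM) satisfies Equation (1) (Daniely and Shalev-Shwartz, 2014; Daniely et al., 2015).

### 2.1. Aggregation Rules

**Definition 2 (Aggregation rule)** *A* profile *is an element $p=(p_1,\dots,p_k)$ of $\Delta(\mathcal Y)^k$, viewed as a vector indexed by $V=[k]\times\mathcal Y$. A* rule *is a partial function $G$ from profiles onto $\mathcal Z$. Its* fibers *are the sets $F_z=G^{-1}(z)$.*

An *ensemble* $\lambda\in\Delta(\mathcal H)^k$ has at each point $x$ the profile
$$\lambda(x)_i(y)=\mathbb P_{h\sim\lambda_i}[h(x)=y].$$
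The class $G(\mathcal H)$ consists of the partial functions $x\mapsto G(\lambda(x))$. As in Alon et al. (2022), a distribution $\mathcal D$ on $\mathcal X\times\mathcal Z$ is *realizable* if every finite sample from it is almost surely consistent with a member of this class. We say that $G$ *preserves learnability* if $G(\mathcal H)$ is PAC learnable whenever $\mathcal H$ is.

An *$\ell$-list* $\mu$ assigns at most $\ell$ outputs to each point, and its error is $\mathbb P_{(x,z)\sim\mathcal D}[z\notin\mu(x)]$. Ordinary learning is the case $\ell=1$.

A *boosting algorithm* knows $G$, $\mathcal X$, $d$ and the function $m^w$, but not $\mathcal H$. It draws examples from a realizable $\mathcal D$. It may call $\mathcal W$ on any nonempty finite sequence in $\mathcal X\times\mathcal Y$ and evaluate the result anywhere. Its computation and the form of its output are unrestricted.

### 2.2. Deficits and Margins

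**Definition 3 (Deficits)** *For a finitely supported vector $a\ge0$ on $V$ and an output $z$, let*
$$\operatorname{def}(a,z)=\inf_{P\in\Delta(F_z)}\Big\|\,\mathbb E_{p\sim P}\big[(p-a)_+\big]\Big\|_\infty,\qquad \overline{\operatorname{def}}(a,z)=\inf_{P\in\Delta(F_z)}\Big\|\big(\mathbb E_{p\sim P}[p]-a\big)_+\Big\|_\infty .$$

A small deficit means that $a$ already holds the votes needed for $z$, apart from votes that can be spread thinly over many labels.

**Definition 4 (Margins)** *The* margin *and the* convex margin *of $G$ for list size $\ell$ are*
$$\gamma_\ell=\inf_{r,\,z_0,\dots,z_\ell}\ \max_b\ \operatorname{def}(r,z_b),\qquad \bar\gamma_\ell=\inf_{r,\,z_0,\dots,z_\ell}\ \max_b\ \overline{\operatorname{def}}(r,z_b).$$
*Here $r$ ranges over all profiles, including those where $G$ is undefined, and the outputs $z_0,\dots,z_\ell$ are distinct. An empty infimum is $1$. We write $\gamma=\gamma_1$ and $\bar\gamma=\bar\gamma_1$.*

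Jensen's inequality gives $\bar\gamma_\ell\le\gamma_\ell$. We also have $\operatorname{def}(p,G(p))=0$ and, for $\theta\geq 0$,
$$a'\ge a-\theta\quad\Longrightarrow\quad \operatorname{def}(a',z)\le\operatorname{def}(a,z)+\theta.\tag{2}$$
By definition, for every profile $r$ the two sets
$$\operatorname{Dec}(r)=\{z:\operatorname{def}(r,z)<\gamma_\ell\},\qquad \overline{\operatorname{Dec}}(r)=\{z:\overline{\operatorname{def}}(r,z)<\bar\gamma_\ell\}\tag{3}$$
have at most $\ell$ elements each. They will serve as our final predictions.

## 3. Fibers to Certificates

A training example reveals an output $z$, but not the profile that produced it. The next lemma replaces the possibly infinite fiber $F_z$ by a bounded set of certificates.

**Lemma 5 (Few certificates)** *For every rule, every output $z$ and every $\theta\in(0,1)$, there is a set $A_z$ of at most $B=\lceil(k/\theta^2)^{k/\theta}\rceil$ nonnegative vectors with the following properties. Every $p\in F_z$ lies above some $a\in A_z$. Every $a\in A_z$ lies below some $p\in F_z$ and has $\operatorname{def}(a,z)\le2\theta$.*

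**Proof** Let $N=\lceil1/\theta\rceil$. For $a\ge0$, put $E_a(p)=\{v\in V:p(v)\ge a(v)+\theta\}$. This set has at most $k/\theta$ elements. Call $a$ *closed* if there are $p^1,\dots,p^N\in F_z$, not necessarily distinct, whose sets $E_a(p^s)$ are pairwise disjoint. The uniform distribution on these profiles then shows that $\operatorname{def}(a,z)\le\theta+1/N\le2\theta$.

Suppose $a$ is not closed. Then $E_a(p)$ is nonempty for every $p\in F_z$, and a maximal disjoint family of these sets has fewer than $N$ members. Its union $U_a$ has at most $k/\theta^2$ elements and meets every $E_a(p)$.

Build a tree with root $0$. Closed nodes have no children. The children of any other node $a$ are those vectors $a+\theta\mathbf 1_v$, with $v\in U_a$, that lie below some member of $F_z$. Every node has $\ell_1$-norm at most $k$, so the depth is at most $k/\theta$ and there are at most $B$ leaves.

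If $a\le p\in F_z$ and $a$ is not closed, any $v\in U_a\cap E_a(p)$ gives a child below $p$. Hence all leaves are closed, and every $p\in F_z$ lies above a leaf. Let $A_z$ be the set of leaves. ■

## 4. Multiclass Boosting

Our algorithm receives a nonempty *target set* $C_j$ for each training point $x_j$. The members of $C_j$ are nonnegative vectors, each lying below some profile. The goal is an ensemble whose profile at $x_j$ nearly dominates a point of $\operatorname{conv}(C_j)$. For each example, the algorithm keeps a nonnegative vector of prices for the votes that are still missing. Because the prices are nonnegative, they define ordinary classification problems for $\mathcal W$.

Let $\Pi$ be the Euclidean projection onto $\{\nu\ge0:\|\nu\|_1\le1\}$. It maps $w$ to $(w-s)_+$, where $s\ge0$ is the least value that gives norm at most $1$. In particular, it preserves finite support.

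---

**Algorithm 1** Deficit boosting

**Input:** Pairs $(x_j,C_j)$ for $j\in[m]$, parameters $\theta,T,m^w$, oracle access to $\mathcal W$.
**Output:** An ensemble $\hat\lambda$.

1. Set $\nu_j^1=0$ for all $j$, and let $u^1$ be uniform on $[m]$.
2. For $t=1,\dots,T$:
   - (a) Using a fixed function of $(C_j,\nu_j^t)$, choose $c_j^t\in C_j$ with $\langle\nu_j^t,c_j^t\rangle\le\inf_{c\in C_j}\langle\nu_j^t,c\rangle+\theta$.
   - (b) For each $i\in[k]$, let $w_i^t=\sum_{j,y}u^t(j)\nu_j^t(i,y)$. If $w_i^t=0$, set $h_i^t\equiv y_0$. Otherwise draw $m^w$ independent pairs $(j,y)$ with probabilities $u^t(j)\nu_j^t(i,y)/w_i^t$. Let $h_i^t$ be the output of $\mathcal W$ on the examples $(x_j,y)$.
   - (c) Let $q_j^t$ be the profile of point masses at $h_1^t(x_j),\dots,h_k^t(x_j)$, and let $g_j^t=\langle\nu_j^t,c_j^t-q_j^t\rangle$.
   - (d) Set $\nu_j^{t+1}=\Pi\big(\nu_j^t+\frac{\theta}{2k}(c_j^t-q_j^t)\big)$ and $u^{t+1}(j)\propto u^t(j)\exp(\theta g_j^t)$.
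3. Return $\hat\lambda$, where $\hat\lambda_i$ is uniform on $h_i^1,\dots,h_i^T$.

---

**Lemma 6** *Suppose that for some ensemble $\lambda$ over $\mathcal H$, each $\lambda(x_j)$ lies above a member of $C_j$. Run Algorithm 1 with $T=\lceil2(k+\ln m)/\theta^2\rceil$ and $m^w=m^w(\theta,\delta/(2kT))$. With probability at least $1-\delta/2$, for every $j$ there is $\bar c_j\in\operatorname{conv}(C_j)$ with $\hat\lambda(x_j)\ge\bar c_j-4\theta$.*

**Proof** With probability at least $1-\delta/2$, all calls to $\mathcal W$ succeed. The accuracy of each returned $h_i^t$ is then at least the average accuracy of $h\sim\lambda_i$, minus $\theta$. Multiply by $w_i^t$ and sum over $i$, using $\sum_iw_i^t\le1$. This gives
$$\sum_ju^t(j)\langle\nu_j^t,q_j^t\rangle\ \ge\ \sum_ju^t(j)\langle\nu_j^t,\lambda(x_j)\rangle-\theta\ \ge\ \sum_ju^t(j)\langle\nu_j^t,c_j^t\rangle-2\theta,$$
where the last step uses $\nu_j^t\ge0$ and the choice of $c_j^t$. Thus $\sum_ju^t(j)g_j^t\le2\theta$.

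Since $|g_j^t|\le1$, Hoeffding's lemma gives $\sum_ju^t(j)e^{\theta g_j^t}\le e^{5\theta^2/2}$. The product of these normalizers over $t$ equals $\frac1m\sum_j\exp(\theta\sum_tg_j^t)$. So for every $j$,
$$\sum_tg_j^t\le\frac52\theta T+\frac{\ln m}{\theta}\le3\theta T.\tag{4}$$

Next fix $j$ and $v\in V$, and put $\eta=\theta/(2k)$. Projection does not increase the distance to $\mathbf 1_v$, and $\|c_j^t-q_j^t\|_2^2\le2k$. Hence
$$\|\nu_j^{t+1}-\mathbf 1_v\|_2^2\le\|\nu_j^t-\mathbf 1_v\|_2^2+2\eta\big(g_j^t-(c_j^t-q_j^t)(v)\big)+2k\eta^2.$$
Summing over $t$ and applying Equation (4),
$$\sum_t(c_j^t-q_j^t)(v)\le3\theta T+\frac k\theta+\frac{\theta T}2\le4\theta T.$$
Finally, $\hat\lambda(x_j)=\frac1T\sum_tq_j^t$, so we may take $\bar c_j=\frac1T\sum_tc_j^t$. ■

## 5. Generalization bound

We now prove the upper bounds of Theorem 1 for every list size.

**Theorem 7 (Upper bounds)** *Let $\mathcal W$ be a learner for $\mathcal H$ satisfying Equation (1), and let $\mathcal D$ be realizable by $G(\mathcal H)$. In each case below, a boosting algorithm outputs an $\ell$-list of error at most $\epsilon$ with probability at least $1-\delta$.*

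1. *If $\bar\gamma_\ell>0$, it makes $\tilde O(k^2/\bar\gamma_\ell^2)$ calls and has cost $\tilde O\big(k^2(d+\ln(1/\delta))/(\bar\gamma_\ell^4\epsilon)\big)$.*
2. *If $\gamma_\ell>0$, it draws $\tilde O\big(k^3(d+\ln(1/\delta))/(\gamma_\ell^5\epsilon)\big)$ examples. Its cost is $2^{\tilde O(d)}$ for fixed $G,\ell,\epsilon,\delta$.*

We use the compression bound of Littlestone and Warmuth (1986) in the following form. A *description* is a sequence of $M$ slots. Each slot is either blank or holds an example together with an index in $[B]$.

**Lemma 8** *Fix a map from descriptions to $\ell$-lists, and let $S\sim\mathcal D^m$, where*
$$m\ge M+\frac{M\ln(mB+1)+\ln(2/\delta)}{\epsilon}.\tag{5}$$
*With probability at least $1-\delta/2$, every list that is described by examples from $S$ and is consistent with $S$ has error at most $\epsilon$.*

**Proof** There are at most $(mB+1)^M$ choices of positions, indices and blanks. For each choice, the list is independent of the at least $m-M$ unused examples. If its error exceeds $\epsilon$, it fits them with probability at most $e^{-\epsilon(m-M)}$. Apply a union bound. ■

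**Proof [Proof of Theorem 7]** The labels passed to $\mathcal W$ need not occur in the sample, so we first show how to reconstruct them. Implement each draw in step (b) in two stages. Draw $j$ from its marginal distribution. Then draw $y$ from the normalization of $\nu_j^t(i,\cdot)$, by applying its quantile function to a uniform seed. Let $\omega$ consist of all these seeds and the coins of $\mathcal W$, drawn in advance and independently of $S$.

For fixed $\omega$, the ensemble $\hat\lambda$ is determined by $M=kTm^w$ slots, which record the pairs $(x_j,C_j)$ that were drawn, with blanks for skipped calls. Indeed, $\nu_j^t$ depends only on $(x_j,C_j)$ and the hypotheses of earlier rounds. By induction on $t$, we can therefore recompute the label of each draw, and then each $h_i^t$. A malformed description is mapped to the empty list.

*Part 1.* Take $\theta=\bar\gamma_\ell/5$ and $C_j=F_{z_j}$, and output $\mu(x)=\overline{\operatorname{Dec}}(\hat\lambda(x))$. This is an $\ell$-list by Equation (3). By Lemma 6, with probability at least $1-\delta/2$ we have $\overline{\operatorname{def}}(\hat\lambda(x_j),z_j)\le4\theta<\bar\gamma_\ell$ for all $j$. So $\mu$ is consistent with $S$. Since $z_j$ determines $C_j$, Lemma 8 applies for each $\omega$ with $B=1$. There are at most $kT$ calls, and the cost is at most $m+M$. Equations (1) and (5) give the stated bounds.

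*Part 2.* Take $\theta=\gamma_\ell/7$, and let $A_z$ and $B$ be as in Lemma 5. Read a slot with example $(x,z)$ and index $b$ as the pair $(x,\{a\})$, where $a$ is the $b$-th member of $A_z$. The algorithm draws $\omega$ and reconstructs $\hat\lambda$ from every description over $S$. It outputs any list $x\mapsto\operatorname{Dec}(\hat\lambda(x))$ that is consistent with $S$.

To see that one exists, let $\lambda$ realize $S$, and choose $a_j\in A_{z_j}$ below $\lambda(x_j)$. Consider a run of Algorithm 1 with $C_j=\{a_j\}$ and the same $\omega$. By Lemma 6 and Equation (2), with probability at least $1-\delta/2$ it achieves $\operatorname{def}(\hat\lambda(x_j),z_j)\le6\theta<\gamma_\ell$ for all $j$. Its description is among those tried.

Lemma 8, with $\ln B=\tilde O(k/\gamma_\ell)$, gives the sample size. The cost is at most $m+M(mB+1)^M=2^{\tilde O(d)}$. ■

The algorithm of Part 1 uses the rule only in step (a) and in the final decoding. Its other steps take time polynomial in $m$, $k$, $T$, $m^w$ and the support sizes of the vectors $c_j^t$.

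## 6. Lower bounds

Both conditions in Theorem 7 are necessary. We describe the constructions here and give the proofs in Appendix A.

**Theorem 9 (Small convex margin)** *Let $Q\ge1$ be an integer and $R=100k\ell Q$. Suppose that $\bar\gamma_\ell<R^{-14}$. For every boosting algorithm of cost at most $Q$ that outputs $\ell$-lists, there are a class $\mathcal H$ of graph dimension $O(\ln R)$, an ERM $\mathcal W$ for $\mathcal H$, and a $G(\mathcal H)$-realizable distribution on which its expected error exceeds $2/(5\ell)$.*

The algorithm therefore fails for $\epsilon=\delta=1/(5\ell)$. It follows that every boosting algorithm has cost
$$\Omega\left(\frac{\min\{2^{cd},\ \bar\gamma_\ell^{-1/14}\}}{k\ell}\right)$$
whenever this ratio exceeds an absolute constant, where $c>0$ is absolute. So a polynomial dependence on the convex margin is unavoidable.

In the proof, each member of the target ensemble looks like noise, except for labels that are too rare to guess. We add many decoys that really are noise, and the ERM keeps answering with those.

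**Theorem 10 (Zero margin)** *If $\gamma_\ell=0$, there is a class $\mathcal H$ with a sample compression scheme of bounded size, and hence of finite DS dimension, such that $G(\mathcal H)$ is not $\ell$-list learnable.*

Here we realize every labeling of $n$ points by hypotheses that are constant except where they cast thinly spread votes. We arrange that any three of these votes reveal the labeling, which makes the base class easy to learn.

Theorems 7, 9 and 10, with $\ell=1$, prove Theorem 1.

## 7. Closure Properties

A partial function on $\mathcal Y^k$ is a rule that is defined only on profiles of point masses. The class $G(\mathcal H)$ then has the same realizable samples as $\{x\mapsto G(h_1(x),\dots,h_k(x)):h_i\in\mathcal H\}$. A *subcube* of $\mathcal Y^k$ is obtained by fixing some coordinates and leaving the others free.

**Corollary 11 (Functions of $k$ hypotheses)** *A partial function $G$ on $\mathcal Y^k$ preserves learnability if and only if, for some finite $b$, every fiber can be covered by at most $b$ subcubes so that subcubes of different fibers are disjoint. For total $G$, this says that every fiber is a union of at most $b$ subcubes.*

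**Proof** Suppose $\gamma>0$, and apply Lemma 5 with $\theta=\gamma/3$. Each $a\in A_z$ lies below a tuple, so each $a_i$ is supported on at most one label. These labels define a subcube, and the subcubes obtained from $A_z$ cover $F_z$. Every tuple $w$ in such a subcube satisfies $w\ge a$, and hence $\operatorname{def}(w,z)\le2\theta<\gamma$. For a given $w$, this can hold for only one $z$.

Conversely, suppose that the covers exist and that $P$ witnesses $\operatorname{def}(r,z)<1/(2b)$. Some subcube of $z$ has $P$-mass at least $1/b$. If it fixes coordinate $i$ to $y$, then $(1-r_i(y))/b<1/(2b)$, so $r_i(y)>1/2$. Two disjoint subcubes fix some coordinate to different labels. Thus no profile $r$ has deficit below $1/(2b)$ for two outputs, and $\gamma\ge1/(2b)$. ■

Call a rule with outputs in $\mathcal Y$ *neutral* if it commutes with all permutations of $\mathcal Y$. The next statement has the form of Arrow's impossibility theorem.

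**Corollary 12 (Dictatorship)** *For infinite $\mathcal Y$, a total neutral function $G:\mathcal Y^k\to\mathcal Y$ preserves learnability if and only if there is an $i$ with $G(y_1,\dots,y_k)=y_i$ for all inputs.*

**Proof** A dictatorship returns a member of $\mathcal H$. For the converse, consider a tuple with distinct entries. Its output is one of the entries, since otherwise swapping the output with another absent label would contradict neutrality. By neutrality, the position $i$ of this entry is the same for all such tuples.

Let $w$ be any tuple. The fiber $F_{w_i}$ contains arbitrarily many tuples with $i$-th entry $w_i$ whose remaining entries are all different. Averaging over them gives $\operatorname{def}(w,w_i)=0$. Also $\operatorname{def}(w,G(w))=0$, so $\gamma>0$ forces $G(w)=w_i$. ■

**Corollary 13 (Weighted votes)** *Let $\mathcal Y$ be infinite, let $G$ be a neutral rule with one committee, and let $s=\inf_pp(G(p))$ over the domain of $G$. Then*
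$$\gamma_\ell=\bar\gamma_\ell=\Big(s-\frac1{\ell+1}\Big)_+.$$

**Proof** Every $p\in F_z$ has $p(z)\ge s$, so $\overline{\operatorname{def}}(r,z)\ge(s-r(z))_+$. Now take $p\in F_z$ with $p(z)$ close to $s$. Average over many copies of $p$ whose other labels have been moved to pairwise disjoint sets. This gives $\operatorname{def}(r,z)\le(s-r(z))_+$. The infimum in Definition 4 is therefore attained when $r$ is uniform on $z_0,\dots,z_\ell$. ■

Plurality with margin $\rho$ has $s=\rho$, so it preserves learnability only for $\rho>1/2$. The failure is visible with finitely many labels as well. Let $|\mathcal Y|=K$ and $0<\rho\le1/2$. The profile $\rho\mathbf 1_z+(1-\rho)/K$ lies in $F_z$, so taking $r=(\mathbf 1_z+\mathbf 1_{z'})/2$ gives $\bar\gamma<1/K$. By Theorem 9, every boosting algorithm has cost $\Omega(K^{1/14})$ on classes of dimension $O(\ln K)$. A polynomial dependence on the number of labels, proved by Brukhim et al. (2021) for proper algorithms, is thus necessary for improper ones too.

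The intermediate case of Theorem 1 already occurs with two labels.

**Corollary 14 (Boolean functions)** *A function $G:\{0,1\}^k\to\{0,1\}$ falls under case 1 of Theorem 1 if it is a linear threshold function, and under case 2 otherwise.*

**Proof** Corollary 11 gives $\gamma>0$. A profile that lies below another profile equals it. By compactness, $\bar\gamma=0$ therefore holds exactly when the convex hulls of the two fibers intersect. This happens exactly when no hyperplane strictly separates the fibers. ■

## Appendix A. Missing proofs of Section 6

Throughout, $\mathbb T=\mathbb R/\mathbb Z$. Intervals and arcs are closed on the left and open on the right.

### A.1. Proof of Theorem 9

**Proof** Choose a profile $r$, distinct outputs $z_0,\dots,z_\ell$, and distributions $P_b\in\Delta(F_{z_b})$ whose means satisfy $\bar p^{\,b}\le r+R^{-14}$. Let $\mathcal Y_0$ be the finite set of labels used by $r$ and by the profiles in the supports of the $P_b$. We construct a random instance on $\mathcal X=[R]$.

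**The target.** Independently for each $x$, draw a uniform $f(x)\in\{0,\dots,\ell\}$, a profile $p^x\sim P_{f(x)}$, and a uniform $\phi_x\in\mathbb T$. Let $\mathcal D$ be uniform on the pairs $(x,z_{f(x)})$.

For each $i$, divide $\mathbb T$ into consecutive arcs $I_{x,i}(y)$ of lengths $p_i^x(y)$, in the fixed order of the labels and starting at $\phi_x$. For $u\in\mathbb T$, define the *voter* $h_{i,u}$ by setting $h_{i,u}(x)=y$ when $u\in I_{x,i}(y)$. There are finitely many distinct voters. Taking $u$ uniform in each committee gives the profile $p^x$ at every $x$, so this ensemble realizes $\mathcal D$.

**The class.** For each $i$, draw $R^{11}$ independent *decoys*. These are functions whose values are independent with law $r_i$. Give each decoy an independent uniform priority in $[0,1]$. A *patch* of a function is a function $\mathcal X\to\mathcal Y_0$ that differs from it on at most two points. Let $\mathcal H$ consist of all voters and all patches of decoys.

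On any $t\ge1$ examples, the voters produce at most $2kt$ patterns of correct and incorrect predictions, since $t$ arcs cut $\mathbb T$ into at most $2t$ pieces. A shattered set of $t$ examples has distinct points, and on it the patches produce at most $kR^{11}(t+1)^2$ patterns. So the graph dimension is $O(\ln R)$ for every outcome.

**The learner.** The *score* of a function on a query is the number of examples in the query that it fits. Its *value* is the largest score among its patches. Let $\mathcal W_0$ select the decoy of largest value, breaking ties by priority, and return its lexicographically first best patch. Let $\mathcal W$ give the same answer unless some voter has a strictly larger score, in which case it returns a best voter. Then $\mathcal W$ is an ERM for $\mathcal H$.

**The ideal run.** Run the boosting algorithm with $\mathcal W_0$. We stop any run whose cost would exceed $Q$, and let it output the empty list. Let $\xi$ consist of $f$, $Q$ sample points drawn in advance, and the algorithm's coins. The ideal run is determined by $\xi$ and the decoys with their priorities. It does not depend on $f$ outside the sample points, so its expected error is at least
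$$\frac{1-Q/R}{\ell+1}\ge\frac{0.495}{\ell}.\tag{6}$$
We show that the real run is usually the same.

**Shadows.** Call $y$ *heavy* for $(x,i)$ if $\bar p_i^{\,f(x)}(y)\ge R^{-3}$, and *light* otherwise. At most $R^3$ labels are heavy for each $(x,i)$. Let $\Gamma\subset\mathbb T$ be the multiples of $R^{-9}$.

Fix $i$ and $u\in\Gamma$. Given $f$, the values $h_{i,u}(x)$ are independent with laws $\bar p_i^{\,f(x)}$. Using fresh randomness, couple each of them maximally with $r_i$. This yields a *shadow* $\tilde h_{i,u}$ such that, for every $x$ and $y$,
$$\mathbb P\big[h_{i,u}(x)=y\ne\tilde h_{i,u}(x)\mid f\big]=\big(\bar p_i^{\,f(x)}(y)-r_i(y)\big)_+\le R^{-14}.$$
Each individual shadow has the law of a decoy of committee $i$, and is independent of $\xi$ and the decoys.

**Four bad events.** Each of the following has probability at most $k/R$.

1. *Some $h_{i,u}$ with $u\in\Gamma$ takes a heavy label at a point where its shadow disagrees with it.* The probability is at most $kR^9\cdot R\cdot R^3\cdot R^{-14}$.

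2. *For some $i$ and $x\ne x'$, heavy arcs of $(x,i)$ and $(x',i)$ have left endpoints within distance $R^{-9}$.* The difference of two such endpoints is uniform. So the probability is at most $k\cdot\frac{R^2}2\cdot R^6\cdot2R^{-9}$.

3. *For some $i$, the ideal run queries examples $(x,y)$ and $(x',y')$ with $x\ne x'$, both light for committee $i$, whose arcs $I_{x,i}(y)$ and $I_{x',i}(y')$ intersect.* Condition on $\xi$ and on the decoys with their priorities, which fixes the queries. Two given arcs then intersect with probability at most $\mathbb E[p_i^x(y)+p_i^{x'}(y')\mid f]\le2R^{-3}$. There are at most $kQ^2/2$ choices.

4. *On some query of the ideal run, a shadow has a larger value than every decoy.* Fix a shadow of committee $i$. Add it to the decoys with a fresh priority, and repeat the run. The two runs agree until the shadow is first selected, so the event implies that it is selected. The $R^{11}+1$ decoys of committee $i$ are now exchangeable, and at most $Q$ are ever selected. The probability for this shadow is therefore at most $Q/R^{11}$. There are $kR^9$ shadows.

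Suppose none of these occurs. Fix a query of the ideal run and a voter $h_{i,u}$. Let $u'\in\Gamma$ satisfy $u'\le u<u'+R^{-9}$. Consider the points $x$ at which $h_{i,u}$ fits an example of the query and differs from $\tilde h_{i,u'}$.

Since event 3 fails, $h_{i,u}(x)$ is light at no more than one of these points. If $h_{i,u}(x)$ is heavy, the failure of event 1 gives $h_{i,u'}(x)\ne h_{i,u}(x)$. A heavy arc of $(x,i)$ then starts in $(u',u]$. Since event 2 fails, this happens at no more than one point.

Hence a patch of $\tilde h_{i,u'}$ scores at least as well as $h_{i,u}$. Since event 4 fails, so does a patch of some decoy. Thus $\mathcal W$ and $\mathcal W_0$ agree on every query of the ideal run, and the two runs coincide.

By Equation (6), the real run has expected error at least $0.495/\ell-4k/R>2/(5\ell)$. Some fixed instance attains this bound. ■

### A.2. Proof of Theorem 10

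**Proof** Fix $n$, and put $\Sigma=\{0,\dots,\ell\}^n$ and $L=2n(\ell+1)$. We choose a large integer $N$ in terms of $n,k,\ell$, and then a small $\tau>0$. Since $\gamma_\ell=0$, there are a profile $r$, distinct outputs $z_0,\dots,z_\ell$, and distributions $P_b\in\Delta(F_{z_b})$ with
$$\mathbb E_{p\sim P_b}\big[(p-r)_+\big]\le\tau.$$
We build a class $\mathcal H_n$ on $[n]$ for which $G(\mathcal H_n)$ contains all of $\{z_0,\dots,z_\ell\}^n$.

**Step 1: Choosing profiles.** For each $\sigma\in\Sigma$ and each $b$, draw $p^{\sigma,b}\sim P_b$ independently. For a triple $\kappa=(\sigma,i,b)$, let $e_\kappa=(p_i^{\sigma,b}-r_i)_+$. Call $y$ *wide* for $\kappa$ if $e_\kappa(y)>1/(LN)$.

A triple has at most $LN$ wide labels. By Markov's inequality, a given label is wide with probability at most $LN\tau$. Two triples with different strings $\sigma$ are independent, so they share a wide label with probability at most $(LN)^2\tau$. For small enough $\tau$, we can therefore fix the profiles so that no such pair shares a wide label.

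Call $\kappa$ *large* if $\|e_\kappa\|_1>1/L$. For large $\kappa$, divide $[0,1)$ into consecutive intervals $I_\kappa(y)$ of lengths $e_\kappa(y)/\|e_\kappa\|_1$, in the fixed order of the labels. For large $\kappa,\kappa'$ with different strings,
$$\min\{|I_\kappa(y)|,|I_{\kappa'}(y)|\}\le1/N\qquad\text{for all }y.\tag{7}$$

**Step 2: Three votes reveal the labeling.** Draw independent uniform shifts $\phi_{\sigma,i,j}\in\mathbb T$. For $u\in\mathbb T$, define a partial function $\psi_{\sigma,i,u}$ on the points $j$ for which $\kappa=(\sigma,i,\sigma_j)$ is large. Its value at $j$ is the label $y$ with $u+\phi_{\sigma,i,j}\in I_\kappa(y)$. We claim that the shifts can be fixed so that
$$\sigma\ne\sigma'\quad\Longrightarrow\quad\psi_{\sigma,i,u}\text{ and }\psi_{\sigma',i',u'}\text{ agree on at most two points, for all }i,i',u,u'.\tag{8}$$

For $\kappa,\kappa'$ as in Equation (7), let $U=\bigcup_yI_\kappa(y)\times I_{\kappa'}(y)$. Both partitions use the same order. So the diagonals of these boxes, including the degenerate ones, form a monotone path from $(0,0)$ to $(1,1)$ of $\ell_1$-length $2$. By Equation (7), every point of $U$ is within $\ell_\infty$-distance $1/N$ of this path. Hence $U$ is covered by $2N+1\le3N$ squares of side $4/N$, centered at equally spaced points of the path.

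Fix $\sigma\ne\sigma'$, committees $i,i'$, and three points. Agreement at these points places $(u,u')$ in three sets of the form $U$, shifted independently and uniformly in $\mathbb T^2$. Three shifted squares, one from each cover, have a common point with probability at most $(8/N)^4$. So the probability that any such $(u,u')$ exists is at most
$$(3N)^3(8/N)^4=O(1/N).$$
There are at most $(k|\Sigma|)^2n^3$ choices. For large $N$, a union bound proves Equation (8).

**Step 3: The ensembles.** Fix $\sigma$ and $i$, and call $\{j:\sigma_j=b\}$ *side* $b$. Define a random function $g$ on $[n]$ as follows. Draw $y\sim r_i$ and an independent uniform $u\in\mathbb T$. For each $b$, independently declare side $b$ *replaced* with probability $\big(1-p_i^{\sigma,b}(y)/r_i(y)\big)_+$. The overall probability that side $b$ is replaced is $\|e_\kappa\|_1$, where $\kappa=(\sigma,i,b)$. For $j$ in side $b$, set
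$$g(j)=\begin{cases}y&\text{if the side is not replaced,}\\ \psi_{\sigma,i,u}(j)&\text{if it is replaced and }\kappa\text{ is large,}\\ \text{a fresh draw from }e_\kappa/\|e_\kappa\|_1&\text{otherwise.}\end{cases}$$
The law of $g(j)$ is $\min\{p_i^{\sigma,b},r_i\}+e_\kappa=p_i^{\sigma,b}$.

We now confine the third case to a single point, without changing these laws. Let $E$ be the event that some side whose triple is not large is replaced. Its probability $\eta$ is at most $(\ell+1)/L=1/(2n)$. Draw $g^0$ from the law of $g$ conditioned on $E^c$, and independently draw $g^1$ from its law conditioned on $E$. Independently choose at most one *exceptional point*, each point having probability $\eta$. Let $h$ equal $g^1$ at that point and $g^0$ elsewhere. If $\eta=0$, simply take $h=g^0$.

Then $h(j)$ has the same law as $g(j)$ for every $j$. Let $\lambda_i^\sigma$ be the law of $h$, which has finite support. We have $\lambda^\sigma(j)=p^{\sigma,\sigma_j}$ exactly, and so $G(\lambda^\sigma(j))=z_{\sigma_j}$. Let $\mathcal H_n$ be the union of the supports of all the $\lambda_i^\sigma$.

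**Step 4: Compression.** Take a sample labeled by some $h\in\mathcal H_n$, with repetitions removed. Fix choices in Step 3 that produce $h$. Keep the example at the exceptional point, if there is one. Call each remaining example *marked* if its side is replaced in $g^0$, and *plain* otherwise. All plain examples have the label $y$. Keep one of them, or use $y_0$ in place of $y$ if there are none.

If there are at most two marked examples, keep them. The function that takes the kept labels at the kept points and equals $y$ elsewhere fits the sample.

Otherwise, keep three marked examples. By Equation (8), they determine $\sigma$. Send $i$ and the set of replaced sides as side information. Each marked example confines $u$ to a known arc. Moving backwards from $u$, the first left endpoint $u'$ that we meet lies in all these arcs. Keep the example that supplies it. The sample is now fitted by the function that equals $\psi_{\sigma,i,u'}$ on replaced sides and $y$ on the others, corrected at the exceptional point.

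In both cases we keep at most six examples and $O(\ell+\ln k)$ bits, including the roles of the examples. Neither bound depends on $n$.

**Step 5: One class.** Let $\mathcal X$ be the disjoint union of the blocks $[n]$ for $n\ge1$. Extend each member of $\mathcal H_n$ by $y_0$ outside its block, and let $\mathcal H=\bigcup_n\mathcal H_n$.

To compress a sample labeled by a member of $\mathcal H_n$, apply Step 4 to its part in block $n$. If that part is nonempty, some example is kept, and it identifies the block. If nothing is kept, reconstruct the constant $y_0$. Thus $\mathcal H$ has a compression scheme of bounded size. By Lemma 8 it is PAC learnable, so its DS dimension is finite.

On block $n$, however, $G(\mathcal H)$ realizes every labeling by some $\ell+1$ outputs. Take a uniformly random such labeling and the uniform distribution on the block. Any $\ell$-list learner with at most $n/2$ examples then has expected error at least $1/(2(\ell+1))$. Since $n$ is arbitrary, $G(\mathcal H)$ is not $\ell$-list learnable. ■
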